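\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Vh}{V^{\mathrm{hard}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Over-specification Closes the Variational Gap\\ in the Degree-corrected Latent Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
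\maketitle

\begin{abstract}
Latent block models are usually fitted, and their numbers of clusters chosen, by maximizing a variational lower bound or a classification likelihood in place of the marginal likelihood. We analyze these criteria in the degree-corrected latent block model when the degrees diverge and the signal-to-noise ratio stays bounded. We prove that, as the fitted numbers of clusters grow, the gap per node between either maximized criterion and the log-likelihood of the true model tends to zero. Whenever the clusters are detectable, no finite number of clusters makes this gap zero. Two consequences follow. First, the number of clusters selected by the integrated completed likelihood, or by the variational bound with any sublinear penalty, diverges although the model is correct. Second, an over-specified variational estimator attains the information-theoretic threshold for weak recovery. In contrast, the correctly specified estimator, with the usual lower bound on the cluster proportions, collapses to a single cluster on a window above that threshold.
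\end{abstract}

{\it Keywords:} biclustering, bipartite graph, integrated completed likelihood, model selection, variational approximation, weak recovery

\section{Introduction}\label{sec:intro}

Biclustering groups the two kinds of nodes of a bipartite network, such as users and movies or messages and words, at the same time. Its standard probabilistic formulation is the latent block model (LBM) of \citet{GN03}, the two-mode counterpart of the stochastic block model (SBM). Following \citet{KN11}, \citet{ZHZ} gave each node its own degree parameter and obtained the degree-corrected latent block model (DC-LBM).

The likelihood of a block model is a sum over exponentially many labelings, and in practice it is replaced by one of two lower bounds. The variational bound restricts the posterior to product distributions \citep{GN08,DPR08}. The classification likelihood keeps a single labeling. The same bounds are used to choose the numbers of clusters, through variational Bayes \citep{LBA12}, the integrated completed likelihood (ICL) \citep{BCG00,KBCG15,CL15}, or description length \citep{Pei13}.

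The theory that supports this substitution concerns signals strong enough to determine almost all labels. Variational estimators are then consistent, and in sufficiently dense graphs they are equivalent to maximum likelihood \citep{CDP12,BCCZ13,BKM20}. For the DC-LBM, \citet{ZHZ} proved label consistency as soon as the row and column degrees diverge. For the SBM, suitably initialized variational algorithms attain the optimal error exponent \citep{ZZ20,LWY26}. These results take the numbers of clusters as known, and their selection is the first question that \citet{ZHZ} leave for future work.

Results on selection show an unexplained discrepancy. For the exact likelihood of an SBM with $n$ nodes, a penalty of order $\log n$ suffices \citep{CLM26}. For the lower bounds, the guarantees of \citet{WB17} and \citet{HQYZ20} use penalties of order $n\log n$ and $n$, and a term of order $n$ also enters the analysis of \citet{CB26}. ICL penalizes the classification likelihood only at order $\log n$. It has been seen to fragment real networks into many clusters \citep{MPFLR26}, although on real data this could be due to a wrong model.

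In this paper, we determine how both lower bounds depend on the fitted numbers of clusters when the signal-to-noise ratio is bounded, by an arbitrarily large constant. In this regime a positive fraction of the labels remains uncertain, and the threshold for recovery lies within it. Let $Z^*$ be the likelihood ratio of the true DC-LBM against the model without clusters. Let $V_{K,L}$ and $\Vh_{K,L}$ be the maximized variational bound and classification likelihood with $K$ row clusters and $L$ column clusters, measured from the fit without clusters. Our main result is that, whenever the clusters are detectable and for every large fixed $K$,
\begin{equation}\label{eq:main}
\log Z^*-\frac{Cn}{(\log K)^{1/10}}\;\le\;\Vh_{K,K}\;\le\;V_{K,K}\;\le\;\log Z^*-c_Kn
\end{equation}
with probability tending to one, where $c_K>0$. Thus a single labeling of a larger block model can do almost as well as the sum over all labelings of the true one. Surplus clusters repay the loss caused by the approximation, and finitely many never repay all of it.

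It follows that ICL and the penalized variational bound select a diverging number of clusters, and that a penalty of order $n$ is necessary to prevent this. It also follows that an over-specified variational estimator finds clusters correlated with the truth down to the information-theoretic threshold. We show that the correctly specified estimator of \citet{ZHZ} does not.

In related work, the weakness of mean-field methods near the threshold was observed numerically by \citet{ZKRZ12}. It was analyzed for Gaussian matrix factorization by \citet{NTSB15} and for a topic model by \citet{GJM19}. \citet{Pei13} derived a detectability bound for minimum description length by evaluating it at the planted partition. The first inequality in \eqref{eq:main} shows that, for the classification likelihood, such a calculation can miss the optimum. We know of no earlier result showing that over-specification removes the mean-field gap or restores the threshold.

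Several ideas in the proofs come from elsewhere. Turning a sum into a maximum by random hashing is due to \citet{VV86} and \citet{EGSS13}, and is related to the perturbation method of \citet{HJ12}. Recovering the entropy of a posterior is the aim of bits-back coding \citep{HvC93}. Those methods add randomness or change the code. Here the unmodified criterion builds a hash function out of the noise in the network. Our upper bound uses the comparison with a planted model of \citet{ACO08}.

Section \ref{sec:model} specifies the model, and Section \ref{sec:crit} defines the criteria. Section \ref{sec:theory} states the results. Section \ref{sec:concl} discusses their limits. The proofs are collected in the appendix.

\section{Model}\label{sec:model}

Let $A=[A_{ij}]$ be an $m\times n$ matrix of edge counts. The true row labels $z_i^*\in\{1,\dots,K^*\}$ and column labels $w_j^*\in\{1,\dots,L^*\}$ are independent, with distributions $\pi^*$ and $\rho^*$. Given $\ell^*=(z^*,w^*)$, the entries of $A$ are independent Poisson variables with
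\[
E[A_{ij}\mid \ell^*]=e_{ij}\,\mu^*_{z_i^*w_j^*},\qquad e_{ij}=r\,\theta_i\lambda_j .
\]
Here $\theta_i$ and $\lambda_j$ are unknown degree parameters and $r$ controls the density. We write $d=nr$ for the order of the degrees. Let $\PP$ denote this model, and let $\PP_0$ denote the model with the same $e_{ij}$ and $\mu^*\equiv1$.

The fitted \emph{order} $(K,L)$ may differ from $(K^*,L^*)$. A parameter $\Phi=(\pi,\rho,\mu)$ of that order consists of two probability vectors and a nonnegative $K\times L$ matrix. For a labeling $\ell=(z,w)$, put $\pi(z)=\prod_i\pi_{z_i}$, $\rho(w)=\prod_j\rho_{w_j}$, and
\begin{equation}\label{eq:Z}
U_\mu(\ell)=\sum_{i,j}\bigl\{A_{ij}\log\mu_{z_iw_j}-e_{ij}(\mu_{z_iw_j}-1)\bigr\},\qquad
Z_\Phi=\sum_{\ell}\pi(z)\rho(w)\,e^{U_\mu(\ell)} .
\end{equation}
Then $Z_\Phi$ is the marginal likelihood ratio of $\Phi$ against $\PP_0$. We write $Z^*$ for its value at $(\pi^*,\rho^*,\mu^*)$, and
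\[
\cI=E\log Z^*
\]
for the Kullback--Leibler divergence between the laws of $A$ under $\PP$ and $\PP_0$.

\section{Variational criteria}\label{sec:crit}

\subsection{General framework}

A label assignment $q=(q^z,q^w)$ gives each row a distribution $q_i^z$ on $\{1,\dots,K\}$ and each column a distribution $q_j^w$ on $\{1,\dots,L\}$. We identify $q$ with the product of these distributions, and call it \emph{hard} if it is a point mass.

A subscript $+$ denotes summation, and $N=A_{++}$. By Proposition 1 of \citet{ZHZ}, the observed degrees maximize the variational bound over the degree parameters, whatever $q$ is. Thus $e_{ij}$ is estimated by $\hat e_{ij}=A_{i+}A_{+j}/N$. Let
\[
O_{ab}=\sum_{i,j}A_{ij}q^z_{ia}q^w_{jb},\qquad
\hat E_{ab}=\sum_{i,j}\hat e_{ij}q^z_{ia}q^w_{jb}=\frac{O_{a+}O_{+b}}{N},
\]
and $D(q,\Phi)=\sum_i\KL(q_i^z\,\|\,\pi)+\sum_j\KL(q_j^w\,\|\,\rho)$. With $0\log0=0$, the variational criterion is
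\begin{equation}\label{eq:J}
J(q,\Phi)=\sum_{a,b}\bigl\{O_{ab}\log\mu_{ab}-\hat E_{ab}(\mu_{ab}-1)\bigr\}-D(q,\Phi).
\end{equation}
This is the criterion $\hat J$ of \citet{ZHZ} plus $N$. The \emph{trivial fit}, in which $\mu\equiv1$, $q_i^z\equiv\pi$ and $q_j^w\equiv\rho$, has value zero. Define
\[
V_{K,L}=\max_{q,\Phi}J(q,\Phi),\qquad \Vh_{K,L}=\max_{q\text{ hard},\,\Phi}J(q,\Phi).
\]
Both are functions of $A$ alone, and both are nondecreasing in $K$ and $L$. A \emph{variational estimator} is a maximizer in the definition of $V_{K,L}$.

\subsection{Selection of the numbers of clusters}

We consider the rules
\begin{equation}\label{eq:select}
(\hat K,\hat L)\in\operatorname*{arg\,max}_{1\le K,L\le k_n}\bigl\{V^\bullet_{K,L}-\mathrm{pen}_n(K,L)\bigr\},
\end{equation}
where $V^\bullet$ is $V$ or $\Vh$, and $k_n\to\infty$ at any rate. With a penalty proportional to $\log n$, the choice $V$ gives the variational version of BIC. The choice $\Vh$ gives ICL, in its asymptotic form and maximized over the labels.

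\section{Asymptotic properties}\label{sec:theory}

All parameters may depend on $n$. We assume throughout that, for some constant $M\ge1$:
\begin{itemize}
\item[$H_1:$] All entries of $\pi^*$ and $\rho^*$ are at least $1/M$, and $m/n$, $\theta_i$ and $\lambda_j$ lie in $[1/M,M]$.
\item[$H_2:$] $r\le1$ and $d=nr\to\infty$.
\item[$H_3:$] $\mu^*_{kl}=1+B_{kl}/\sqrt d$, where $|B_{kl}|\le M$, $\sum_k\pi_k^*B_{kl}=0$ for all $l$, and $\sum_lB_{kl}\rho^*_l=0$ for all $k$.
\end{itemize}
The degrees may diverge arbitrarily slowly. The scaling in $H_3$ keeps the signal-to-noise ratio of each node bounded. The centering says that a node's expected degree is governed by its degree parameter, as in the canonical form of \citet{ZHZ}. No assumption is made on the rank or the sign pattern of $B$. We abbreviate ``with probability tending to one'' to ``w.h.p.'' Constants depend only on $M$ and on the quantities fixed in the statement.

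We measure the success of a fit by the amount of true signal in its blocks.

\begin{definition}[Overlap]
For a label assignment $q$ of any order, let
\[
W_{ab}(q)=\frac1{n^2}\sum_{i,j}\theta_i\lambda_jB_{z_i^*w_j^*}\,q^z_{ia}q^w_{jb},\qquad \ov(q)=\max_{a,b}|W_{ab}(q)| .
\]
An estimator $\hat q$ of fixed order achieves \emph{weak recovery} if $\liminf E[\ov(\hat q)]>0$.
\end{definition}

The matrix $W(q)$ is $B$ multiplied on its two sides by the degree-weighted soft confusion matrices. Since $B$ is centered, a nonvanishing overlap requires both the row and the column assignments to be correlated with the truth.

The first result relates $\cI$ to recovery. The \emph{$\tau$-thinned graph} retains each edge independently with probability $\tau$. Let $\cI(\tau)$ be the value of $\cI$ for that graph.

\begin{proposition}\label{prop:I}
\textup{(a)} $\log Z^*=\cI+O_p(\sqrt n)$.

\textup{(b)} $\cI(0)=0$, and $0\le\cI(\tau')-\cI(\tau)\le Cn(\tau'-\tau)$ for $0\le\tau\le\tau'\le1$.

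\textup{(c)} Suppose that for some fixed $\tau<1$ an estimator, which may use all the true parameters, achieves weak recovery from the $\tau$-thinned graph. Then $\liminf\cI/n>0$.
\end{proposition}

We call the clusters \emph{detectable} if $\liminf\cI/n>0$. Keeping only the term $\ell^*$ in $Z^*$ gives
\[
\cI\ge\frac{\theta_+\lambda_+}{2n}\sum_{k,l}\pi^*_k\rho^*_lB_{kl}^2-m\log K^*-n\log L^*-o(n),
\]
so every sufficiently strong signal is detectable. The next two theorems give \eqref{eq:main}.

\begin{theorem}\label{thm:close}
\textup{(a)} For every fixed $(K,L)$ there is $C$ such that, w.h.p.,
\[
\Vh_{K,L}\le V_{K,L}\le\log Z^*+C\log n .
\]

\textup{(b)} There are $C$ and $K_0$, depending only on $M$, such that for all fixed $K,L\ge K_0$, w.h.p.,
\[
\Vh_{K,L}\ge\log Z^*-\frac{Cn}{\{\log\min(K,L)\}^{1/10}} .
\]
\end{theorem}

The idea behind part (b) is as follows. The posterior is spread over exponentially many labelings, and a hard assignment forfeits their entropy. We split each true cluster into many subclusters, which creates still more labelings of equal likelihood, and we reserve a small fraction of the columns. For any one row labeling, the noise in a reserved column matches a word of a fixed code with a small probability $p$. If it does, placing that column in a cluster dedicated to the word raises the criterion by nearly $\log(1/p)$. Matches for distant row labelings are nearly uncorrelated. We can therefore discard all but a fraction of about $p$ of the candidates, gain about $\log(1/p)$, and repeat until the entropy is used up.

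\begin{theorem}\label{thm:gap}
For every fixed $(K,L)$ and $\epsilon>0$ there is $c>0$ such that, if $\cI\ge\epsilon n$, then w.h.p.
\[
V_{K,L}\le\log Z^*-cn .
\]
\end{theorem}

The maximization here is unrestricted, so it allows tiny clusters and zero entries in $\mu$. The proof shows that a fit with a large value must contain an interaction between large clusters, and that such an interaction makes the posterior far from every product distribution. Together, Theorems \ref{thm:close} and \ref{thm:gap} say that every order is beaten by a larger one, by a margin linear in $n$.

\begin{theorem}\label{thm:order}
Suppose that the clusters are detectable and that $\mathrm{pen}_n(K,L)=o(n)$ for each fixed $(K,L)$. Then, for either choice of $V^\bullet$, the rule \eqref{eq:select} satisfies $\max(\hat K,\hat L)\to\infty$ in probability.
\end{theorem}

This failure cannot be found by calibrating a penalty on networks without clusters. If $B=0$, then $Z^*=1$, and Theorem \ref{thm:close}(a) bounds the gain of each fixed order by $O(\log n)$. The surplus clusters have a linear advantage only when a signal is present.

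For estimation, the same effect is beneficial.

\begin{theorem}\label{thm:threshold}
\textup{(a)} For every $\epsilon>0$ there is $K_1$ with the following property. For all fixed $K,L\ge K_1$ there is $c>0$ such that, if $\cI\ge\epsilon n$, then w.h.p.\ every variational estimator of order $(K,L)$ has $\ov(\hat q)\ge c$.

\textup{(b)} For every fixed $(K,L)$ and $\eta>0$ there are $c,C>0$ such that, if $\cI\le cn$, then w.h.p.\ every $(q,\Phi)$ with $J(q,\Phi)\ge0$ and all $\pi_a,\rho_b\ge\eta$ satisfies
\[
\sum_i\KL(q_i^z\,\|\,\pi)+\sum_j\KL(q_j^w\,\|\,\rho)\le\frac{Cn}d,\qquad \ov(q)=o(1).
\]
\end{theorem}

By part (a) and Proposition \ref{prop:I}(c), over-specification attains the information-theoretic threshold. If any method achieves weak recovery after an arbitrarily small fixed fraction of the edges is deleted, then a variational estimator of large fixed order achieves it on the full graph.

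The estimator analyzed by \citet{ZHZ} has the true order and keeps $\pi$ and $\rho$ bounded away from zero. Provided that its parameter set contains the trivial fit, its value is nonnegative and part (b) applies. To see that this happens above the threshold, take any model with detectable clusters, and decrease the constant in part (b) so that $\cI\ge cn$. By Proposition \ref{prop:I}(b), the set
\[
\{\tau:\ cn/2\le\cI(\tau)\le cn\}
\]
is an interval whose length and left endpoint are bounded away from zero. The corresponding thinned graphs satisfy $H_1$--$H_3$, with $\tau r$ and $\sqrt\tau B$ in place of $r$ and $B$. On all of them, the correctly specified estimator gives almost every node nearly the prior distribution, while an over-specified estimator has positive overlap.

\begin{remark}[Classical LBM]
If $\theta_i\equiv\lambda_j\equiv1$, the function $J^o$ of Appendix \ref{app:upper} is the criterion of the classical Poisson LBM, up to a term that does not depend on the order. All bounds in Theorems \ref{thm:close} and \ref{thm:gap} are also proved for $J^o$. Hence Theorems \ref{thm:close}--\ref{thm:order} hold for the classical LBM.
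\end{remark}

\begin{remark}[Bounded degrees]
For all $k$ and $\epsilon$ there are $k'$, $c>0$ and $d_0$ such that $\Vh_{k',k'}\ge V_{k,k}+cn$ with probability at least $0.99$, whenever $d\ge d_0$ and $\cI\ge\epsilon n$. Otherwise, counterexamples with $d\to\infty$ would contradict Theorems \ref{thm:close} and \ref{thm:gap}. Thus ICL also overestimates the order in models with a fixed $\mu^*$ and a large fixed average degree.
\end{remark}

\section{Conclusion}\label{sec:concl}

At bounded signal-to-noise ratio, the variational bound and the classification likelihood of the DC-LBM approach the true log-likelihood as the fitted order grows. When clusters are detectable, they fall short at every finite order. A surplus cluster therefore has two effects: it enlarges the model, and it improves the approximation. The second effect lets the variational estimator reach the information-theoretic threshold, and it defeats order selection with sublinear penalties.

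These results concern global maximizers and do not provide an efficient algorithm. The orders produced by our construction are far larger than those used in practice, and we do not know the smallest order that beats the true one. We also do not know whether Theorem \ref{thm:order} persists when $\mu^*$ is fixed and the degrees diverge slowly, or whether Theorem \ref{thm:threshold}(b) holds without the lower bound on the cluster proportions.

\appendix
\section{Proofs}

Constants $c$ and $C$ may change from line to line, and $n$ is taken sufficiently large. We write $X_{ij}=A_{ij}-e_{ij}$ and $\kl(x,y)=x\log(x/y)-x+y$, and we use $\kl(x,y)\le(x-y)^2/y$.

\subsection{Proof of Proposition \ref{prop:I}}

(a) Adding one edge changes $\log Z^*$ by at most $\max_{k,l}|\log\mu^*_{kl}|\le C/\sqrt d$. The Poisson Poincar\'e inequality therefore gives $\mathrm{Var}(\log Z^*\mid\ell^*)\le Ce_{++}/d\le Cn$. If one true label is changed, the two graphs can be coupled to differ in $O(\sqrt d)$ edges on average, so $E[\log Z^*\mid\ell^*]$ changes by $O(1)$. By the Efron--Stein inequality, this conditional mean also has variance $O(n)$.

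(b) Monotonicity is the data processing inequality. The $\tau'$-thinned graph is distributed as the $\tau$-thinned graph plus a Poisson matrix that is independent of it given $\ell^*$. By data processing, the chain rule and convexity, the divergence increases by at most
\[
(\tau'-\tau)\,e_{++}\max_{k,l}\kl(\mu^*_{kl},1)\le Cn(\tau'-\tau).
\]

(c) Let $A'$ be the thinned graph, let $\hat q$ be computed from it, and put $A''=A-A'$. For a constant $u>0$ and each of the $2KL$ matrices $f_{ij}=\pm\hat q^z_{ia}\hat q^w_{jb}$, define
\[
T_f=\sum_{i,j}\bigl\{A''_{ij}\log(1+uf_{ij}/\sqrt d)-(1-\tau)e_{ij}uf_{ij}/\sqrt d\bigr\}.
\]
Under $\PP_0$, $A''$ is independent of $A'$, so $E_0e^{T_f}=1$. Under $\PP$, Taylor expansion gives
\[
E[T_f\mid\hat q,\ell^*]\ge(1-\tau)\,n\,\{\pm uW_{ab}(\hat q)-Cu^2\}.
\]
The divergence for the pair $(A',A'')$ equals $\cI$. The Donsker--Varadhan inequality yields
\[
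\cI\ge E\max_fT_f-\log(2KL)\ge(1-\tau)\,n\,\{uE[\ov(\hat q)]-Cu^2\}-\log(2KL).
\]
A sufficiently small $u$ proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:close}(a)}\label{app:upper}

We first collect tools used in all remaining proofs. The first refines the uniform concentration inequality of \citet{ZHZ}.

\begin{lemma}\label{lem:cut}
W.h.p., all sets $S$ of rows and $T$ of columns satisfy
\[
\Bigl|\sum_{i\in S,\,j\in T}X_{ij}\Bigr|\le C\sqrt{d|S||T|}+Cn .
\]
In particular, $N\asymp nd$ and $\sum_i|X_{i+}|+\sum_j|X_{+j}|\le Cn\sqrt d$.
\end{lemma}

\begin{proof}
Given $\ell^*$, the sum of $A$ over $S\times T$ is Poisson with mean $v\le Cr|S||T|$. It lies within $\sqrt{2v(m+n)}+m+n$ of $v$, except with probability $2e^{-(m+n)}$. Take a union bound over the $2^{m+n}$ pairs $(S,T)$. Finally, $v$ differs from the sum of the $e_{ij}$ by at most $Cr|S||T|/\sqrt d\le C\sqrt{d|S||T|}$.
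\end{proof}

Let $J^o$ be the criterion \eqref{eq:J} with $\hat E_{ab}$ replaced by $E_{ab}=\sum_{i,j}e_{ij}q^z_{ia}q^w_{jb}$, and let $V^o_{K,L}$ be its maximum. Write $\bar q^z$ and $\bar q^w$ for the averages of the $q_i^z$ and of the $q_j^w$.

\begin{lemma}\label{lem:grid}
Fix $(K,L)$. There is a deterministic set $\cG$ of at most $n^C$ parameters with positive entries such that, if $1\le N\le n^3$, every $q$ has an associated $\Phi_q\in\cG$ with
\[
\max_\Phi J(q,\Phi)\le\max_\Phi J^o(q,\Phi)\le J^o(q,\Phi_q)+1 .
\]
The entries of $\Phi_q$ are within $O(n^{-3})$ of $\bar q^z_a$, $\bar q^w_b$ and $O_{ab}/E_{ab}$, where $0/0=1$.
\end{lemma}

\begin{proof}
Maximizing over $\mu$ turns the first terms of $J$ and $J^o$ into $\sum\kl(O_{ab},\hat E_{ab})$ and $\sum\kl(O_{ab},E_{ab})$. The independence fit $\hat E$ minimizes this sum among nonnegative matrices of rank one, and $[E_{ab}]$ has rank one. This gives the first inequality.

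The maximum of $J^o$ is attained at $\pi=\bar q^z$, $\rho=\bar q^w$ and $\mu_{ab}=O_{ab}/E_{ab}\le M^2n^4$. Round each $\mu_{ab}$ up to a positive multiple of $n^{-3}$, which costs at most $n^{-3}e_{++}=o(1)$. Take $\pi_a\propto\lfloor n^3\bar q^z_a\rfloor+1$, which costs at most $m\log(1+K/n^3)=o(1)$, and do the same for $\rho$. Only polynomially many parameters can result.
\end{proof}

For $\Phi\in\cG$, let $\QQ_\Phi$ be the joint law of $(\ell,A)$ in the block model with parameter $\Phi$ and the true $e_{ij}$. Let $\Pi_\Phi$ be its posterior. For a set $\cB$ of labelings, let $Z_\Phi(\cB)$ be the sum \eqref{eq:Z} restricted to $\cB$. We have
\begin{equation}\label{eq:gibbs}
J^o(q,\Phi)=\log Z_\Phi-\KL(q\,\|\,\Pi_\Phi).
\end{equation}
Data processing gives $\KL(q\,\|\,\Pi_\Phi)\ge-q(\cB)\log\Pi_\Phi(\cB)-\log2$, and hence
\begin{equation}\label{eq:split}
J^o(q,\Phi)\le q(\cB)\log Z_\Phi(\cB)+\{1-q(\cB)\}\log Z_\Phi+\log2 .
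\end{equation}
If $\cB$ is determined by $A$, a change of measure gives
\begin{equation}\label{eq:plant}
E[Z_\Phi(\cB)/Z^*]=E_0[Z_\Phi(\cB)]=\QQ_\Phi(\ell\in\cB).
\end{equation}
Also $E[1/Z^*]=1$. Markov's inequality, a union bound and Proposition \ref{prop:I} show that, w.h.p.,
\begin{equation}\label{eq:markov}
1/n\le Z^*\le e^{Cn},\qquad Z_\Phi\le n^CZ^*\quad\text{for all }\Phi\in\cG .
\end{equation}
By Lemma \ref{lem:grid}, \eqref{eq:gibbs} and \eqref{eq:markov}, w.h.p.\ $V_{K,L}\le V^o_{K,L}\le\log Z^*+C\log n$. \qed

\subsection{Proof of Theorem \ref{thm:close}(b)}

Let $s$ be a sufficiently large even integer. In this subsection $C$ does not depend on $s$, and $o(\cdot)$ refers to $n\to\infty$ with $s$ fixed. We construct a hard assignment with at most $\exp(s^{10})$ labels on each side whose value is at least $\log Z^*-Cn/s$. Taking the largest even $s$ with $s^{10}\le\log\min(K,L)$ then proves the theorem.

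\paragraph{The code.}
Let $\Omega$ be the set of the $\omega=2^s-1$ nonzero elements of the field $\mathbb F_{2^s}$, and let $h=s^9$. Let $\cY$ be the dual BCH code, consisting of the functions
\[
y(a)=(-1)^{\mathrm{Tr}(c_1a+c_2a^3+\dots+c_ha^{2h-1})},\quad a\in\Omega,\qquad c_1,\dots,c_h\in\mathbb F_{2^s}.
\]
We use two classical facts, which follow from the BCH bound and the Carlitz--Uchiyama bound \citep[Chapters 5, 7 and 9]{MS77}:
\begin{itemize}
\item[(F1)] If $y$ is uniform on $\cY$, any $2h$ of the signs $y(a)$ are independent and uniform.
\item[(F2)] Distinct coefficient vectors give words with $|\sum_ay(a)y'(a)|\le2h\,2^{s/2}$.
\end{itemize}
In particular $|\cY|=2^{s^{10}}$. Let $\psi$ be the upper tail function of the standard normal law. Put $\Delta=s^7$ and $p=e^{-\Delta}$, and define $t$ by $|\cY|\,\psi(t)=p$. Then
\begin{equation}\label{eq:t}
t\asymp s^5,\qquad \log|\cY|\le t^2/2-\Delta+\log(3t).
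\end{equation}

\paragraph{Keys and locks.}
Reserve the last $n_0=\lceil200Mn/s^6\rceil$ rows and columns, and call these sets $\cR_0$ and $\cC_0$. Let $\cR_1$ and $\cC_1$ be the other rows and columns. Note that $n_0t\le Cn/s$.

A \emph{row key} is a vector $x\in\Omega^{\cR_1}$. Draw $i\in\cR_1$ with probability proportional to $\theta_i$. Let $\alpha_x$ be the law of $x_i$, and let $\langle f,f'\rangle$ be the mean of $f_if'_i$. The key is \emph{balanced} if $|\omega\alpha_x(a)-1|\le2^{-s/2}$ for all $a$. Each $y\circ x=(y(x_i))_{i}$ is a unit vector. For balanced $x$ and $y\ne y'$, (F2) gives
\begin{equation}\label{eq:coherence}
|\langle y\circ x,y'\circ x\rangle|\le2h\,2^{s/2}/\omega+2^{-s/2}\le t^{-4}/2 .
\end{equation}

For $j\in\cC_0$ let $\sigma_j^2=\sum_{i\in\cR_1}e_{ij}\asymp d$, and let $u_j$ be the integer nearest to $t\sqrt d/\sigma_j$. Then $1\le u_j\le u_{\max}$ for an integer $u_{\max}\le Ct$, and $\beta_j=u_j/\sqrt d$ satisfies $|\beta_j\sigma_j-t|\le C$. A reserved column will receive either a null label or a \emph{lock} $(y,u_j)\in\cY\times\{1,\dots,u_{\max}\}$. The gain available to the key $x$ is
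\[
G(x)=\sum_{j\in\cC_0}\max_{y\in\cY}\Bigl(\sum_{i\in\cR_1}\bigl\{A_{ij}\log(1+\beta_jy(x_i))-e_{ij}\beta_jy(x_i)\bigr\}-\log|\cY|\Bigr)^{+},
\]
where $v^+=\max(v,0)$ accounts for the null label. The next lemma says that adding $G$ turns a sum over keys into a maximum.

\begin{lemma}\label{lem:hash}
Let $\varphi$ be a random real function on the balanced row keys that, given $\ell^*$, is independent of the entries of $A$ in $\cR_1\times\cC_0$. Then, w.h.p.,
\[
\max_x\{\varphi(x)+G(x)\}\ge\log\sum_xe^{\varphi(x)}-Cn/s ,
\]
where $x$ ranges over the balanced row keys.
\end{lemma}

\begin{proof}
Condition on $\ell^*$ and $\varphi$. For $j\in\cC_0$ define
\[
T_j(x,y)=\sigma_j^{-1}\sum_{i\in\cR_1}(A_{ij}-E[A_{ij}\mid\ell^*])\,y(x_i),\qquad
\cE_j(x)=\Bigl\{\max_{y\in\cY}T_j(x,y)>t\Bigr\}.
\]

\emph{Step 1: one key.} The covariance of $T_j(x,y)$ and $T_j(\tilde x,\tilde y)$ is $\varrho+O(d^{-1/2})$, where $\varrho=\langle y\circ x,\tilde y\circ\tilde x\rangle$. Their joint cumulants of order $k\ge3$ are $O(d^{1-k/2})$. Hence they are asymptotically bivariate normal along any sequence on which $\varrho$ converges. It follows that, uniformly in all arguments, each exceeds $t$ with probability $\psi(t)+o(1)$ and both do so with probability $\psi_2(\varrho)+o(1)$. Here $\psi_2(\varrho)$ is the probability that two standard normal variables with correlation $\varrho$ both exceed $t$.

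We need the bounds
\begin{equation}\label{eq:gauss}
\psi_2(\varrho)\le3\psi(t)^2\quad(\varrho\le t^{-2}),\qquad
\psi_2(\varrho)\le\psi(t)\,e^{-t^2(1-\varrho)/4}\quad(0\le\varrho\le1).
\end{equation}
For the first, $\psi_2$ is nondecreasing by Slepian's inequality, so take $\varrho=t^{-2}$. Using $v^2+v'^2-2\varrho vv'\ge(1-\varrho)(v^2+v'^2)$ in the bivariate density gives
\[
\psi_2(\varrho)\le\frac{1+\varrho}{\sqrt{1-\varrho^2}}\,\psi\bigl(t/\sqrt{1+\varrho}\bigr)^2,
\]
and the right side is asymptotic to $e\,\psi(t)^2$ as $t\to\infty$. For the second, the sum of the two variables must exceed $2t$, so $\psi_2(\varrho)\le\psi(t\sqrt{2/(1+\varrho)})$. Now use that $\psi(v)e^{v^2/2}$ is decreasing.

By \eqref{eq:coherence}, \eqref{eq:gauss} and Bonferroni's inequality,
\begin{equation}\label{eq:first}
\PP(\cE_j(x))\ge p-\tfrac32p^2-o(1)\ge p/2 .
\end{equation}

\emph{Step 2: two keys.} Let $\alpha$ be the joint law of $(x_i,\tilde x_i)$. Say that $x$ is \emph{near} $\tilde x$ if $\sum_{\tilde a}\max_a\alpha(a,\tilde a)>1-s^{-2}$. In that case $x$ agrees with $\phi\circ\tilde x$ outside at most $M^2m/s^2$ rows, for some $\phi:\Omega\to\Omega$. The number of keys near a given key is therefore at most
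\begin{equation}\label{eq:near}
\omega^\omega\sum_{k\le M^2m/s^2}\binom mk\omega^k\le e^{C_1n/s}.
\end{equation}

Suppose that $x$ and $\tilde x$ are balanced and $x$ is not near $\tilde x$. Define
\[
\Gamma_{aa'}=\sum_{\tilde a}\frac{\alpha(a,\tilde a)\,\alpha(a',\tilde a)}{\alpha_{\tilde x}(\tilde a)} .
\]
Then $\mathrm{tr}\,\Gamma\le1-s^{-2}$. By the Cauchy--Schwarz inequality, $\langle y\circ x,\tilde y\circ\tilde x\rangle^2\le y^T\Gamma y$ for all $y$ and $\tilde y$. The entries of $\Gamma$ are nonnegative, sum to one and are at most $2/\omega$. So, for independent uniform signs $y(a)$, the polynomial $y^T\Gamma y-\mathrm{tr}\,\Gamma$ has $L^2$ norm at most $2/\sqrt\omega$.

The $L^h$ norm of a polynomial of degree two in such signs is at most $h-1$ times its $L^2$ norm \citep[Theorem 9.21]{OD14}. Since $h$ is even, (F1) shows that the $L^h$ norm is the same for $y$ uniform on $\cY$. Call $y$ \emph{exceptional} if $y^T\Gamma y>1-s^{-2}/2$. By Markov's inequality, the fraction of exceptional words is at most $(4hs^2/\sqrt\omega)^h\le e^{-h}\le p$.

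Fix a word $y$, and suppose that $k$ words $\tilde y$ have $\langle y\circ x,\tilde y\circ\tilde x\rangle>t^{-2}$. The sum of these $k$ vectors $\tilde y\circ\tilde x$ has squared norm at least $k^2t^{-4}$ and, by \eqref{eq:coherence}, at most $k+k^2t^{-4}/2$. Thus $k\le2t^4$. If $y$ is not exceptional, all these correlations are at most $1-s^{-2}/4$.

We now take a union bound over the exceptional $y$, over the pairs $(y,\tilde y)$ with correlation at most $t^{-2}$, and over the remaining pairs. By \eqref{eq:gauss} and $t^2/s^2\asymp s^8$,
\begin{equation}\label{eq:second}
\PP(\cE_j(x)\cap\cE_j(\tilde x))\le p^2+3p^2+2t^4p\,e^{-t^2/(16s^2)}+o(1)\le5p^2+o(1).
\end{equation}

\emph{Step 3: filtering.} Let $\cX'$ be any fixed set of at least $e^{2C_1n/s}$ balanced keys, and let $Y$ count the $x\in\cX'$ for which $\cE_j(x)$ occurs. By \eqref{eq:first}--\eqref{eq:second}, $EY\ge p|\cX'|/2$ and $EY^2\le6p^2|\cX'|^2$. The Paley--Zygmund inequality gives
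\begin{equation}\label{eq:pz}
\PP(Y\ge p|\cX'|/4)\ge1/96 .
\end{equation}

Order the values of $\varphi$ as $\varphi_1\ge\varphi_2\ge\cdots$. There are at most $e^{ms}$ of them, so $\sum_ke^{\varphi_k}\le(1+ms)\max_kke^{\varphi_k}$. Hence there is a set $\cX$ of keys, determined by $\varphi$, with
\begin{equation}\label{eq:level}
\min_{x\in\cX}\varphi(x)+\log|\cX|\ge\log\sum_xe^{\varphi(x)}-o(n).
\end{equation}

Starting with the candidate set $\cX$, inspect the reserved columns in turn. Column $j$ is a \emph{success} if $\cE_j(x)$ occurs for at least a fraction $p/4$ of the current candidates. After a success, keep only those candidates. After a failure, keep all of them. Stop after
\[
k_*=\Bigl\lfloor\frac{(\log|\cX|-2C_1n/s)^+}{\Delta+\log4}\Bigr\rfloor\le\frac{ms}{\Delta}\le\frac{n_0}{200}
\]
successes. Until then, at least $e^{2C_1n/s}$ candidates remain. The columns are independent, so \eqref{eq:pz} applies at each step. Thus, w.h.p., $k_*$ successes occur among the $n_0$ columns. We obtain a key $x\in\cX$ and words $y_j$ with $T_j(x,y_j)>t$ at $k_*$ columns.

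\emph{Step 4: the gain.} In this step, sums over $j$ run over these columns and sums over $i$ run over $\cR_1$. Expand the logarithm to second order. The remainder is at most $Ct^3Nd^{-3/2}=o(n)$. Grouping the columns by $u_j$, Lemma \ref{lem:cut} gives $\sum_j\beta_j^2\sum_iA_{ij}=\sum_j\beta_j^2\sigma_j^2+o(n)$. By $H_3$,
\[
\sum_iX_{ij}y_j(x_i)\ge\sigma_jT_j(x,y_j)-M\sigma_j^2/\sqrt d\ge\sigma_j(t-C).
\]
Using $|\beta_j\sigma_j-t|\le C$ and \eqref{eq:t}, we conclude that
\begin{align*}
G(x)&\ge\sum_j\bigl\{\beta_j\sigma_j(t-C)-\tfrac12\beta_j^2\sigma_j^2-\log|\cY|\bigr\}-o(n)\\
&\ge k_*(\Delta-Ct)-o(n)\ \ge\ \log|\cX|-Cn/s .
\end{align*}
Together with \eqref{eq:level}, this proves the lemma.
\end{proof}

Define column keys $x'\in\Omega^{\cC_1}$, locks for the reserved rows, and the gain $G'(x')$ in the same way. Lemma \ref{lem:hash} holds for them as well.

\paragraph{From labelings to keys.}
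Let $U_1$ be the part of $U_{\mu^*}$ that comes from $\cR_1\times\cC_1$. Call a labeling of the true order \emph{typical} if its $\theta$-weighted class frequencies on $\cR_1$ and its $\lambda$-weighted class frequencies on $\cC_1$ are within $n^{-1/4}$ of $\pi^*$ and $\rho^*$. Let $Z_1$ be the sum of $\pi^*(z)\rho^*(w)e^{U_1(z,w)}$ over the typical labelings of $\cR_1$ and $\cC_1$.

The posterior probability of the typical labelings has mean $\PP(\ell^*\text{ is typical})\to1$. So, w.h.p., they contribute at least half of $Z^*$. For any labeling $\ell$, the conditional mean of $\exp\{U_{\mu^*}(\ell)-U_1(\ell)\}$, given $\ell^*$ and the entries in $\cR_1\times\cC_1$, is
\[
\exp\Bigl\{\sum_{(i,j)\notin\cR_1\times\cC_1}e_{ij}(\mu^*_{z_i^*w_j^*}-1)(\mu^*_{z_iw_j}-1)\Bigr\}\le e^{Cn_0}.
\]
By Markov's inequality, $\log Z_1\ge\log Z^*-Cn/s$ w.h.p.

Choose $g:\Omega\to\{1,\dots,K^*\}$ such that each $|g^{-1}(k)|$ is within one of $\omega\pi_k^*$, and choose $g'$ likewise for $\rho^*$. A labeling $z$ of $\cR_1$ has at least $\omega^{|\cR_1|}\pi^*(z)e^{-Cn/\omega}$ preimages $x$ under $x\mapsto g\circ x$. If $z$ is typical and $x$ is a uniform preimage, then $\omega\alpha_x(a)$ has mean $1+O(1/\omega)+o(1)$ and variance $o(1)$. Hence at least half of the preimages are balanced. The same holds for columns, so w.h.p.
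\begin{equation}\label{eq:lift}
\log\sum_{x,x'\text{ balanced}}e^{U_1(g\circ x,\,g'\circ x')}\ge\log Z^*+(|\cR_1|+|\cC_1|)\log\omega-Cn/s .
\end{equation}

\paragraph{The fitted model.}
Apply Lemma \ref{lem:hash} with $\varphi(x)=\log\sum_{x'}e^{U_1(g\circ x,\,g'\circ x')}$, where $x'$ is balanced, and let $\hat x$ maximize $\varphi+G$. This key does not depend on the entries in $\cR_0\times\cC_1$. We can therefore apply the column version of the lemma to $x'\mapsto U_1(g\circ\hat x,g'\circ x')$. With \eqref{eq:lift}, this gives a balanced key $\hat x'$ such that
\begin{equation}\label{eq:twokeys}
U_1(g\circ\hat x,g'\circ\hat x')+G(\hat x)+G'(\hat x')-(|\cR_1|+|\cC_1|)\log\omega\ge\log Z^*-Cn/s .
\end{equation}

On each side, the fitted labels are the elements of $\Omega$, the null label and the locks. There are at most $\exp(s^{10})$ of them. Label $\cR_1$ by $\hat x$ and $\cC_1$ by $\hat x'$. Give the reserved nodes the labels that attain $G(\hat x)$ and $G'(\hat x')$. Call this labeling $\ell=(z,w)$. For $a,b\in\Omega$ set
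\[
\mu_{ab}=\mu^*_{g(a)g'(b)},\qquad \mu_{a,(y,u)}=1+uy(a)/\sqrt d,\qquad \mu_{(y,u),b}=1+uy(b)/\sqrt d,
\]
and set all other entries to one. Let $\pi$ and $\rho$ put mass $s^{-6}$ on the null label, spread mass $s^{-6}$ uniformly over the locks, and spread the rest uniformly over $\Omega$.

A label in $\Omega$ has log prior at least $-\log\omega-Cs^{-6}$. The null label and the locks have log prior at least $-C\log s$ and $-\log|\cY|-C\log s$, respectively. Since $J^o(\ell,\Phi)=U_\mu(\ell)+\log\pi(z)+\log\rho(w)$, inequality \eqref{eq:twokeys} gives
\[
J^o(\ell,\Phi)\ge\log Z^*-Cn/s .
\]

\paragraph{Estimated degree parameters.}
It remains to pass from $J^o$ to $J$. Put $F_{ij}=\sqrt d\,(\mu_{z_iw_j}-1)$, so that $|F_{ij}|\le Ct$. Since $[e_{ij}]$ has rank one,
\[
J^o(\ell,\Phi)-J(\ell,\Phi)=\frac1{N\sqrt d}\sum_{i,j}\bigl(X_{i+}e_{+j}+e_{i+}X_{+j}+X_{i+}X_{+j}-e_{ij}X_{++}\bigr)F_{ij}.
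\]
The third term contributes $o(n)$ by Lemma \ref{lem:cut}. So does the fourth, because $X_{++}$ has mean zero and variance $O(nd)$ by the centering in $H_3$.

For the first term, let $i\in\cR_1$. Since $\hat x'$ is balanced and $B$ is centered,
\[
\Bigl|\frac1N\sum_je_{+j}F_{ij}\Bigr|\le C2^{-s/2}+Ctn_0/n\le C/s .
\]
By Lemma \ref{lem:cut}, these rows contribute at most $Cn/s$. For $i\in\cR_0$ the same quantity is at most $Ct$. Given $\ell^*$, the $X_{i+}$ are independent with second moments at most $Cd$, so $\sum_{i\in\cR_0}|X_{i+}|\le Cn_0\sqrt d$ w.h.p. The reserved rows thus contribute at most $Cn_0t\le Cn/s$. The second term is symmetric. Hence $J(\ell,\Phi)\ge\log Z^*-Cn/s$ w.h.p. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Fix $(K,L)$, on which constants may now depend. For $\Phi\in\cG$ let
\[
H(\ell)=\sum_{i,j}e_{ij}\bigl(\sqrt{\mu_{z_iw_j}}-1\bigr)^2 .
\]
Direct calculation gives $E_0e^{U_\mu(\ell)/2}=e^{-H(\ell)/2}$. By Jensen's inequality,
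\[
E_0(Z^*)^2\le\exp\{e_{++}\max_{k,l}(\mu^*_{kl}-1)^2\}\le e^{Cn}.
\]
The Cauchy--Schwarz inequality then gives $Ee^{U_\mu(\ell)/4}\le e^{Cn-H(\ell)/4}$. Call $\ell$ \emph{tame} if $H(\ell)\le C_0n$. For large $C_0$, a union bound shows that w.h.p.\ $U_\mu(\ell)\le-n$ for all $\Phi\in\cG$ and all $\ell$ that are not tame. Therefore, w.h.p.,
\begin{equation}\label{eq:wild}
Z_\Phi(\text{not tame})\le e^{-n}\quad\text{for all }\Phi\in\cG .
\end{equation}

Call $\Phi$ \emph{$\kappa$-interacting} if there are labels $a,a',b,b'$ with
\begin{equation}\label{eq:interact}
\min(\pi_a,\pi_{a'},\rho_b,\rho_{b'})\ge\kappa,\qquad
\Bigl|\log\frac{\mu_{ab}\,\mu_{a'b'}}{\mu_{ab'}\,\mu_{a'b}}\Bigr|\ge\frac\kappa{\sqrt d}.
\end{equation}

\begin{lemma}\label{lem:signal}
For every $\epsilon>0$ there is $\kappa>0$ such that the following holds w.h.p. For every $q$ with $J^o(q,\Phi_q)\ge\epsilon n$, we have $\ov(q)\ge\kappa$ and $\Phi_q$ is $\kappa$-interacting.
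\end{lemma}

\begin{proof}
For $\Phi\in\cG$ put $F_{ab}=\sqrt d\,(\mu_{ab}-1)$ and $S(\ell)=\sum_{a,b}F_{ab}W_{ab}(\ell)$. Then
\[
E[e^{U_\mu(\ell)}\mid\ell^*]=\exp\Bigl\{\sum_{i,j}e_{ij}(\mu^*_{z_i^*w_j^*}-1)(\mu_{z_iw_j}-1)\Bigr\}=e^{nS(\ell)} .
\]
Let $\cB$ consist of the labelings that are not tame or have $S(\ell)\le\epsilon/4$. By Markov's inequality and \eqref{eq:wild}, w.h.p.\ $Z_\Phi(\cB)\le e^{\epsilon n/2}$ for all $\Phi\in\cG$.

Take $\Phi=\Phi_q$. By \eqref{eq:split} and \eqref{eq:markov}, $1-q(\cB)\ge c\epsilon$. Under $q$, the class frequencies $f_a$ and $f'_b$ of $\ell$ and the entries $W_{ab}(\ell)$ have means $\bar q^z_a$, $\bar q^w_b$ and $W_{ab}(q)$. Their variances are $O(1/n)$. So there is a tame $\ell$ with
\[
S(\ell)>\epsilon/4,\qquad f=\pi+o(1),\qquad f'=\rho+o(1),\qquad W(\ell)=W(q)+o(1).
\]

Write $W=W(\ell)$. Clearly $|W_{ab}|\le Cf_af'_b$, and tameness gives $d\,f_af'_b(\sqrt{\mu_{ab}}-1)^2\le C$. Since $|\mu-1|\le2|\sqrt\mu-1|+(\sqrt\mu-1)^2$, every nonempty block satisfies
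\begin{equation}\label{eq:F}
|F_{ab}|\le\frac C{\sqrt{f_af'_b}}+\frac C{\sqrt d\,f_af'_b},\qquad
|F_{ab}W_{ab}|\le C\sqrt{|W_{ab}|}+\frac C{\sqrt d}.
\end{equation}
Hence $\ov(q)\ge c\epsilon^2$.

Now let $\kappa\le1/\max(K,L)$, and suppose that $\Phi$ is not $\kappa$-interacting. Constants below do not depend on $\kappa$. Call a class \emph{large} if its prior mass is at least $\kappa$. By \eqref{eq:F}, blocks involving any other class contribute at most $C\sqrt\kappa+o(1)$ to $S(\ell)$.

On the remaining blocks, \eqref{eq:F} gives $\sqrt d\log\mu_{ab}=F_{ab}+o(1)$. If $a_0$ and $b_0$ are the classes of greatest prior mass, then for large $a$ and $b$,
\[
|F_{ab}-F_{ab_0}-F_{a_0b}+F_{a_0b_0}|\le\kappa+o(1),\qquad |F_{ab_0}|+|F_{a_0b}|\le C/\sqrt\kappa .
\]
By $H_3$ and the law of large numbers for $\ell^*$, all row and column sums of $W$ are $o(1)$ w.h.p., uniformly in $\ell$. Restricted to large classes, these sums are thus at most $C\kappa+o(1)$ in absolute value. So the remaining blocks also contribute at most $C\sqrt\kappa+o(1)$. For small $\kappa$ this contradicts $S(\ell)>\epsilon/4$.
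\end{proof}

\begin{lemma}\label{lem:gap}
For every $\kappa>0$ there is $\delta>0$ such that, w.h.p., $J^o(q,\Phi)\le\log Z^*-\delta n$ for all $q$ and all $\kappa$-interacting $\Phi\in\cG$.
\end{lemma}

\begin{proof}
Constants may depend on $\kappa$, but not on $\Phi$ or $\delta$. For each $\Phi$ fix $a,a',b,b'$ as in \eqref{eq:interact}. Under $\Pi_\Phi$, the row labels are independent given $w$, with laws $\Pi_i(\cdot\mid w)$. Likewise, the column labels are independent given $z$, with laws $\Pi_j(\cdot\mid z)$.

\emph{Step 1: the fitted model leaves many nodes undecided.} Call $\ell$ \emph{regular} if it is tame and each of the four classes contains at least a fraction $\kappa/2$ of its side. For a small constant $\nu$, call row $i$ \emph{undecided} if $\Pi_i(a\mid w)\ge\nu$ and $\Pi_i(a'\mid w)\ge\nu$. Define undecided columns with $b$ and $b'$. Call $\ell$ \emph{good} if it is regular and at least $\nu n$ rows and $\nu n$ columns are undecided.

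Work under $\QQ_\Phi$, given a regular $\ell$, and let $z_i=a$. Let $R_k$ be the likelihood ratio of row $i$ of $A$ under label $k$ against label $a$, so that $\Pi_i(k\mid w)\propto\pi_kR_k$. Each $R_k$ has mean one. The mean of $\sqrt{R_{a'}}$ is
\[
\exp\Bigl\{-\frac12\sum_je_{ij}\bigl(\sqrt{\mu_{aw_j}}-\sqrt{\mu_{a'w_j}}\bigr)^2\Bigr\}\ge\exp\Bigl\{-\frac{CH(\ell)}{\kappa m}\Bigr\}\ge c_0>0,
\]
because both classes have at least $\kappa m/2$ rows and the $\theta_i$ are comparable. By the Paley--Zygmund inequality, $R_{a'}\ge c_0^2/4$ with probability at least $c_0^2/4$. By Markov's inequality, $\sum_k\pi_kR_k>8/c_0^2$ with probability at most $c_0^2/8$. So, if $\nu\le\kappa c_0^4/32$, row $i$ is undecided with probability at least $c_0^2/8$. These events are independent across rows, and the same argument applies to columns.

For small $\nu$, Chernoff bounds for these counts and for the class sizes give $\QQ_\Phi(\text{tame but not good})\le e^{-\gamma n}$ with some $\gamma\in(0,1]$. By \eqref{eq:plant}, \eqref{eq:markov} and \eqref{eq:wild}, w.h.p.\ every $\kappa$-interacting $\Phi\in\cG$ satisfies
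\begin{equation}\label{eq:bad}
Z_\Phi(\text{not good})\le n^Ce^{-\gamma n}Z^* .
\end{equation}

\emph{Step 2: a nearly exact $q$ must be soft.} Suppose that $J^o(q,\Phi)>\log Z^*-\delta n$, where $\delta\le\gamma/4$. By \eqref{eq:split}, \eqref{eq:markov} and \eqref{eq:bad}, $q(\text{good})\ge1/2$. By \eqref{eq:gibbs} and \eqref{eq:markov}, $\KL(q\,\|\,\Pi_\Phi)\le2\delta n$. The chain rule then gives
\begin{equation}\label{eq:chain}
\sum_iE_{w\sim q^w}\KL\bigl(q_i^z\,\|\,\Pi_i(\cdot\mid w)\bigr)\le2\delta n,\qquad
\sum_jE_{z\sim q^z}\KL\bigl(q_j^w\,\|\,\Pi_j(\cdot\mid z)\bigr)\le2\delta n .
\end{equation}
Some good labeling therefore has $\sum_i\KL(q_i^z\,\|\,\Pi_i(\cdot\mid w))\le4\delta n$. By Pinsker's inequality, at most $8\delta n/\nu^2$ of these pairs of distributions are more than $\nu/2$ apart in total variation. Argue likewise for columns. For $\delta\le\nu^3/16$, the sets
\[
S_1=\{i:\min(q^z_{ia},q^z_{ia'})\ge\nu/2\},\qquad T_1=\{j:\min(q^w_{jb},q^w_{jb'})\ge\nu/2\}
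\]
each have at least $\nu n/2$ elements. Since a regular labeling exists, the four entries of $\mu$ in \eqref{eq:interact} are $1+O(d^{-1/2})$.

\emph{Step 3: soft rows make the column posteriors fluctuate.} The log odds of column $j$ are
\[
\Lambda_j(z)=\log\frac{\Pi_j(b\mid z)}{\Pi_j(b'\mid z)}=\log\frac{\rho_b}{\rho_{b'}}+\sum_i\Bigl\{A_{ij}\log\frac{\mu_{z_ib}}{\mu_{z_ib'}}-e_{ij}(\mu_{z_ib}-\mu_{z_ib'})\Bigr\}.
\]
Switching $z_i$ between $a$ and $a'$ changes the $i$th term by at least $(\kappa A_{ij}-C_2r)/\sqrt d$ in absolute value. Call $(i,j)$ \emph{active} if $A_{ij}\ge\lceil2C_2r/\kappa\rceil$. For an active pair the change is at least $\kappa/(2\sqrt d)$.

Under $\PP$ and given $\ell^*$, the pairs are active independently, each with probability at least $cr$. Indeed, either the threshold equals one, or it is bounded and $r$ is bounded below. A Chernoff bound, a union bound and $d\to\infty$ give the following event w.h.p. Whenever $|S|,|T|\ge\nu n/4$, the set $S\times T$ contains at least $c_1d|T|$ active pairs. This event does not involve $q$ or $\Phi$. On it, at least $\nu n/4$ columns $j\in T_1$ each form at least $c_1d$ active pairs with $S_1$.

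Fix such a column and draw $z\sim q^z$. For $i\in S_1$, we may generate $z_i$ by using, with probability $\nu$, a fair choice between $a$ and $a'$. With probability $1-o(1)$, at least $k=\nu c_1d/2$ of the active rows use the fair choice. Condition on everything except these choices. The Littlewood--Offord inequality of \citet{Erd45} states that a sum of at least $k$ independent terms, each uniform on two values at least $\sigma$ apart, lies in a given half-open interval of length $\sigma$ with probability at most $k^{-1/2}$. Consequently,
\[
q^z\Bigl(\bigl|\Lambda_j(z)-\log(q^w_{jb}/q^w_{jb'})\bigr|\le u\Bigr)\le\frac{4u\sqrt d/\kappa+1}{\sqrt{\nu c_1d/2}}+o(1)\le\frac12
\]
for a small constant $u>0$. Outside this event, $\Pi_j(\cdot\mid z)$ and $q_j^w$ are at least some $c_2>0$ apart in total variation, because $j\in T_1$. By Pinsker's inequality, the second sum in \eqref{eq:chain} is at least $\nu c_2^2n/4$. This is a contradiction if $\delta<\nu c_2^2/8$.
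\end{proof}

We now prove Theorem \ref{thm:gap}. By Proposition \ref{prop:I}(a), $\log Z^*\ge3\epsilon n/4$ w.h.p. If $V^o_{K,L}\le\epsilon n/2$, then $V^o_{K,L}\le\log Z^*-\epsilon n/4$. Otherwise, a maximizer $q$ of $J^o$ has $J^o(q,\Phi_q)\ge\epsilon n/3$. By Lemma \ref{lem:signal}, $\Phi_q$ is $\kappa$-interacting, and Lemmas \ref{lem:grid} and \ref{lem:gap} give $V^o_{K,L}\le\log Z^*-\delta n+1$. Since $V_{K,L}\le V^o_{K,L}$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:order}}

Fix $k$. By Theorem \ref{thm:gap} and monotonicity in the order, there is $c>0$ such that w.h.p.\ $V^\bullet_{K,L}\le\log Z^*-cn$ for all $K,L\le k$. By Theorem \ref{thm:close}(b), there is a fixed $k'$ such that w.h.p.\ $V^\bullet_{k',k'}\ge\log Z^*-cn/2$. Eventually $k'\le k_n$, and the penalties of these finitely many orders are $o(n)$. Hence $\max(\hat K,\hat L)>k$ w.h.p. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

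(a) By Theorem \ref{thm:close}(b) and Proposition \ref{prop:I}(a), we can choose $K_1$ so that $V_{K,L}\ge\epsilon n/2$ w.h.p. By Lemma \ref{lem:grid}, every maximizer $\hat q$ then has $J^o(\hat q,\Phi_{\hat q})\ge\epsilon n/3$. Now apply Lemma \ref{lem:signal}.

(b) Suppose that $\cI\le c_*n$, where $c_*$ is chosen below. W.h.p., $\log Z^*\le2c_*n$ and $V_{K,L}\le3c_*n$. Let $(q,\Phi)$ be as in the statement, and put $D=D(q,\Phi)$.

Replacing $(\pi,\rho)$ by $(\bar q^z,\bar q^w)$ increases $J$ by $m\KL(\bar q^z\,\|\,\pi)+n\KL(\bar q^w\,\|\,\rho)$, so this quantity is at most $3c_*n$. For small $c_*$, all entries of $\bar q^z$ and $\bar q^w$ are therefore at least $\eta/2$. No constant below depends on $c_*$. By Lemma \ref{lem:cut}, all $O_{ab}$, $E_{ab}$ and $\hat E_{ab}$ are of order $nd$. Since $J(q,\Phi)\ge0$,
\begin{equation}\label{eq:chi}
D\le\sum_{a,b}\kl(O_{ab},\hat E_{ab})\le\chi^2:=\sum_{a,b}\frac{(O_{ab}-\hat E_{ab})^2}{\hat E_{ab}} .
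\end{equation}

Fix $a$ and $b$. Let $u$ be the vector $(q^z_{ia})_i$ minus its $\theta$-weighted mean, and let $v$ be $(q^w_{jb})_j$ minus its $\lambda$-weighted mean. Their entries lie in $[-1,1]$, and $\|u\|^2+\|v\|^2\le CD$ by Pinsker's inequality. The matrix $A-\hat e$ has zero row and column sums, while $u^Te=0$ and $ev=0$. Hence
\[
O_{ab}-\hat E_{ab}=u^TXv-\frac{(u^TX\mathbf 1)(\mathbf 1^TXv)}N=u^TXv+O(n)
\]
by Lemma \ref{lem:cut}. Write $u_i=\int_0^1\{1(u_i>x)-1(u_i<-x)\}\,dx$, and note that
\[
\int_0^1\sqrt{\#\{i:|u_i|>x\}}\,dx\le\int_0^1m^{1/8}(\|u\|/x)^{3/4}\,dx=4m^{1/8}\|u\|^{3/4}.
\]
Treating $v$ in the same way and applying Lemma \ref{lem:cut} to the level sets, we obtain $|u^TXv|\le C\sqrt d\,n^{1/4}D^{3/4}+Cn$. Substitution in \eqref{eq:chi} gives
\[
D/n\le C(D/n)^{3/2}+C/d .
\]
So either $D\le2Cn/d$, or $D\ge c_1n$ for a constant $c_1>0$.

We rule out the second case. Let $\xi$ be the largest absolute log odds ratio of the table $O$. Summing $e^{-\xi}O_{ab'}O_{a'b}\le O_{ab}O_{a'b'}\le e^{\xi}O_{ab'}O_{a'b}$ over $a'$ and $b'$ gives $e^{-\xi}\le O_{ab}/\hat E_{ab}\le e^\xi$. Thus $c_1n\le\chi^2\le N(e^\xi-1)^2$, which implies $\xi\ge c_2/\sqrt d$. Since $[E_{ab}]$ has rank one, the matrix $\mu$ in $\Phi_q$ has the same log odds ratios as $O$, up to $O(n^{-3})$. So $\Phi_q$ is $\kappa$-interacting with $\kappa=\min(\eta/3,c_2/2)$. Lemmas \ref{lem:grid} and \ref{lem:gap} give
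\[
0\le J(q,\Phi)\le\log Z^*-\delta n+1\le(2c_*-\delta)n+1,
\]
which is false for large $n$ if $c_*\le\delta/3$.

Therefore $D\le2Cn/d$. Pinsker's inequality then gives $\sum_i|q^z_{ia}-\pi_a|=o(n)$ for each $a$. Since w.h.p.\ $\sum_i\theta_iB_{z_i^*l}=o(n)$ for every $l$, we conclude that $\ov(q)=o(1)$. \qed

\end{document}
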